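# TWO-SIDED LIMIT LAWS OF THE SCALAR ROBBINS-MONRO PROCEDURE AND A CRITERION FOR ASYMPTOTIC NORMALITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The procedure of Robbins and Monro [10] approximates the root $\theta$ of a regression equation $M(x)=\alpha$ by a sequence $\{X_n\}$ formed with gains $\{a_n\}$. Following work of Chung [2] and of Hodges and Lehmann [5], Sacks [11] proved that $n^{1/2}(X_n-\theta)$ is asymptotically normal when $a_n=A/n$, $M'(\theta)=b$ and $2Ab>1$. His hypotheses on the errors involve second moments only.

Later work enlarged the class of gains. Fabian [3] treated $a_n=An^{-p}$, and Renlund [9] adapted Fabian's theorem to other step lengths. Li, Xiao and Yang [7] obtained normality for slowly decreasing gains, assuming that the remainder in the linear expansion of $M$ is $O(|x-\theta|^{1+\epsilon})$. The boundary case $2Ab=1$ was studied for smooth $M$ by Major and Révész [8]. L.-X. Zhang [13] treated it in several dimensions, with a remainder $o(|x-\theta|^{1+\epsilon})$, and showed by example that differentiability alone does not determine the rate. All these normality theorems give sufficient conditions, and all describe situations in which $M$ can be replaced by its tangent. Non-normal limits caused by nonlinear local behavior were found by Kersting [6]; for constant gains see Y. Zhang and Xie [14].

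In this paper we give a necessary and sufficient condition, valid also where the tangent predicts the wrong norming or the wrong law. We consider the scalar procedure, with $X_n\to\theta$ in probability and errors as in [11] of limiting variance $\sigma^2>0$. We suppose that $M$ has positive one-sided derivatives at $\theta$. To the two sides of the root we attach the deterministic sequences given, for large $n$, by

$$s_{n+1}^2=\big(s_n-a_n|M(\theta+s_n)-\alpha|\big)^2+\sigma^2a_n^2,\qquad \bar s_{n+1}^2=\big(\bar s_n-a_n|M(\theta-\bar s_n)-\alpha|\big)^2+\sigma^2a_n^2 .$$

The gains need not be monotone, regularly varying or square summable. We require $a_n\to0$, $\sum a_n=\infty$, and Assumption (A4) below, which says that no single observation retains a fixed share of either scale. We also require a regularity condition, (A5). It holds for every $M$ in the range treated by Sacks. It holds for all the gains just described if $M$ is convex or concave on each side of $\theta$, or has a Dini remainder.

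Call a law *two-sided* if it gives positive mass to both open half-lines. Under these assumptions Theorem 1 states that $(X_n-\theta)/d_n$ has a two-sided limit law for some $\{d_n\}$ if and only if $\bar s_n/s_n$ has a positive finite limit. The limit law is then a two-piece normal law, and it is normal if and only if $\bar s_n\sim s_n$. For $\sigma>0$, Theorems 1 and 1′ of [11] are special cases.

Two further theorems express the criterion in terms of $M$ alone, under a condition (A5′) that covers the convex, concave and Dini cases. Theorem 2 shows that normality holds for all gains satisfying (A4) exactly when the principal value of $\int dx/(M(x)-\alpha)$ exists at $\theta$. Theorem 3 gives an explicit criterion at the boundary $2Ab=1$, provided two integrals diverge. There every two-piece normal law arises, up to scale, from a continuously differentiable $M$.

The tools are classical: localization as in [5], a martingale central limit theorem as in [11], the travel time of the equation $\dot x=\alpha-M(x)$, and a discrete form of Tanaka's formula. The method is to study the two sides of the root separately, each on the clock supplied by its own scale.

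Section 2 contains the preliminary lemmas and Section 3 the main theorem. Section 4 treats the principal value criterion and Section 5 the gains $A/n$. Section 6 records the limits of the results.

**2. Preliminaries.** The letter $K$ denotes positive constants which may change from line to line. We write $x^+$ and $x^-$ for the positive and negative parts of $x$.

Fix $b,\sigma>0$ and a Borel function $g$ on $(0,\infty)$ with $|g-b|\le b/10$ and $g(0+)=b$. Let

$$0<a_n\le 1/(4b),\qquad a_n\to0,\qquad \sum a_n=\infty. \tag{2.1}$$

Starting from any $s_1>0$, define $s_n>0$ and $\gamma_n>0$ by

$$s_{n+1}^2=(1-a_ng(s_n))^2s_n^2+\sigma^2a_n^2,\qquad s_{n+1}=(1-a_ng(s_n))\,s_n\,e^{\gamma_n/2}. \tag{2.2}$$

Put $t_n=\sum_{k<n}a_k$ and $\tau_n=\sum_{k<n}\gamma_k$. We have

$$(1-3ba_n)s_n^2+\sigma^2a_n^2\le s_{n+1}^2\le(1-ba_n/2)s_n^2+\sigma^2a_n^2, \tag{2.3}$$

and the second inequality implies $s_n\to0$. If the gains are nonincreasing, the first gives by induction

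$$s_{n+1}^2\ge ca_n,\qquad c=\min\{\sigma^2/(3b),\ s_1^2/a_1\}, \tag{2.4}$$

so that $a_n/s_n\to0$.

For the rest of this section we assume $a_n/s_n\to0$. Then $s_{n+1}/s_n\to1$ and $\gamma_n\sim\sigma^2a_n^2/s_n^2\to0$.

Call a numerical sequence $\{\epsilon_k\}$ *negligible* if

$$\lim_{m\to\infty}\ \sup_{n>m}\ \frac{\sum_{k=m}^{n-1}|\epsilon_k|}{1+\tau_n-\tau_m}=0 .$$

Absolutely summable sequences are negligible. So are sequences that are $o(\gamma_k)$, such as $a_k^2$. For $C\ge1$ let

$$w_C(r)=\sup_{0<y\le C}y\,|g(ry)-g(r)| .$$

Clearly $w_C(r)\to0$ as $r\to0$. We shall use the two conditions

$$\{a_kw_C(s_k)\}\ \text{is negligible for every } C\ge1, \tag{2.5}$$

$$\sum_{j\ge1}w_1(2^{-j})<\infty. \tag{2.6}$$

LEMMA 1. *Condition (2.5) holds if $a_n=O(\gamma_n)$. It also holds if (2.6) does. Condition (2.6) holds if, near $0$, $g=g_1+g_2$, where $g_1$ has bounded variation and $|g_2|\le\eta$ for a nondecreasing $\eta$ with $\int_0\eta(r)\,dr/r<\infty$.*

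PROOF. The first assertion follows from $w_C(s_k)\to0$.

For the second, let $I_j=(2^{-j-1},2^{-j}]$. If $R\ge Cr$, comparing both $g(ry)$ and $g(r)$ with $g(R)$ gives $w_C(r)\le(1+C)(R/r)w_1(R)$. Hence, if $2^i\ge C$,

$$w_C(r)\le Kw_1(2^{i-j})\qquad(r\in I_j),$$

with $K$ depending only on $C$ and $i$. Let $\chi$ be the nearest-point map of the line onto the closed interval of points within distance 1 of $\log I_j$. By (2.2), for $k$ beyond an index not depending on $j$,

$$\chi(\log s_{k+1})-\chi(\log s_k)\le\tfrac12\gamma_k-\tfrac12ba_k1\{s_k\in I_j\}.$$

Summation gives $\sum_{k=m}^{n-1}a_k1\{s_k\in I_j\}\le K(1+\tau_n-\tau_m)$, uniformly in $j$. The least $j$ for which $I_j$ contains some $s_k$ with $k\ge m$ tends to infinity with $m$. Thus (2.6) implies (2.5).

Finally, let $v_i$ be the variation of $g_1$ on the closure of $I_i$. For large $j$ we have $w_1(2^{-j})\le\sum_{l\ge0}2^{-l}v_{j+l}+2\eta(2^{-j})$, which is summable. ∎

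We need a regular minorant of $g$. For each integer $j$ put $\mu(2^{-j})=\inf\{g(u):2^{-j-1}\le u\le2^{-j+1}\}$, and interpolate linearly in $\log r$. Then

$$0.9\,b\le\mu\le g,\qquad |r\mu'(r)|\le0.3\,b\ \text{ a.e.} \tag{2.7}$$

LEMMA 2. *Suppose (2.5) holds, and let $\nu$ be either $g$ or $\mu$. Then*

$$\int_{s_k}^{s_{k+1}}\frac{du}{u\,\nu(u)}=-a_k+\frac{\gamma_k}{2b}+\epsilon_k,$$

*where $\{\epsilon_k\}$ is negligible.*

PROOF. For large $k$ the range of integration lies in $[s_k/2,2s_k]$. There the values of $\nu$ lie between the infimum and supremum of $g$ on $[s_k/8,8s_k]$, so $|\nu-g(s_k)|\le8w_8(s_k)$. The integral is therefore

$$\big(1/g(s_k)+O(w_8(s_k))\big)\log(s_{k+1}/s_k).$$

Now use $\log(s_{k+1}/s_k)=-a_kg(s_k)+\gamma_k/2+O(a_k^2)$ and $g(s_k)\to b$. ∎

The last lemma is the functional central limit theorem for martingales; see Helland [4].

LEMMA 3. *For each $n$ let $\{\xi_{nk}\}$ be square integrable martingale differences, and let $E_{nk}$ denote expectation given the past preceding $\xi_{nk}$. Let $k_n(t)$, $0\le t\le H$, be nonrandom, nondecreasing, right-continuous and integer valued. Suppose that, in probability, $\sum_{k\le k_n(t)}E_{nk}\xi_{nk}^2\to t$ for each $t$, and $\sum_{k\le k_n(H)}E_{nk}(\xi_{nk}^21\{|\xi_{nk}|>\delta\})\to0$ for each $\delta>0$. Then $\sum_{k\le k_n(t)}\xi_{nk}$ converges weakly in the Skorokhod space to standard Brownian motion on $[0,H]$.*

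**3. The Robbins-Monro Procedure.** Let $M$ be a Borel function with $M(\theta)=\alpha$, and let $Z(x)$ be the error of an observation taken at $x$. Given a random variable $X_1$, the procedure is

$$X_{n+1}=X_n-a_n\big(M(X_n)-\alpha+Z_n\big). \tag{3.1}$$

The conditional law of $Z_n$ given $\mathcal F_n=\sigma(X_1,\dots,X_n)$ is that of $Z(x)$ at $x=X_n$.

ASSUMPTION (A1). The gains are positive, $a_n\to0$, $\sum a_n=\infty$, and $X_n\to\theta$ in probability.

ASSUMPTION (A2). At $\theta$, $M$ has a right derivative $b$ and a left derivative $\bar b$, both positive and finite.

ASSUMPTION (A3). $EZ(x)=0$ for all $x$, $\lim_{x\to\theta}EZ^2(x)=EZ^2(\theta)=\sigma^2\in(0,\infty)$, and

$$\lim_{R\to\infty}\ \lim_{\epsilon\to0}\ \sup_{|x-\theta|<\epsilon}E\big(Z^2(x)1\{|Z(x)|>R\}\big)=0 .$$

Choose $r_0\le1$ so small that $EZ^2(x)\le2\sigma^2$ for $|x-\theta|\le r_0$, and that the functions

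$$g(r)=\frac{M(\theta+r)-\alpha}{r},\qquad \bar g(r)=\frac{\alpha-M(\theta-r)}{r}\qquad(0<r\le r_0)$$

satisfy $|g-b|\le b/10$ and $|\bar g-\bar b|\le\bar b/10$. For $r>r_0$ put $g=b$ and $\bar g=\bar b$. After discarding finitely many stages we may suppose that (2.1) holds for both $b$ and $\bar b$. Section 2 then applies to $g$ and to $\bar g$, with any positive initial scales. Quantities formed from $\bar g$ carry a bar.

ASSUMPTION (A4). $a_n/s_n\to0$ and $\sum(a_n/s_n)^2=\infty$, and the same holds for $\bar s_n$.

ASSUMPTION (A5). Condition (2.5) holds for $g$ and for $\bar g$.

By Lemma 1, (A5) follows from (A4) and the next condition, which does not involve the gains.

ASSUMPTION (A5′). Condition (2.6) holds for $g$ and for $\bar g$.

These assumptions compare with earlier ones as follows. The global hypotheses of [11] imply the convergence in (A1) when $\sum a_n^2<\infty$, by Blum [1]. Assumption (A3) is the local part of Sacks's conditions on the errors.

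For linear $M$, $s_n^2$ is a sum of contributions from the initial value and from each observation. Assumption (A4) then says that the largest contribution is $o(s_n^2)$, the usual requirement for a central limit theorem. Its first half is automatic for nonincreasing gains, by (2.4).

Assumption (A5′) holds if $M$ is convex or concave on each side of $\theta$, since $g$ and $\bar g$ are then monotone near $0$. It also holds under the remainder conditions of [7] and [13]. It imposes no rate on the convergence $g(r)\to b$.

For $0<\lambda<\infty$ let $F_\lambda$ be the two-piece normal law (see [12] for its history), with density

$$\frac{(2/\pi)^{1/2}}{1+\lambda}\exp\Big\{-\frac{(x^+)^2}{2}-\frac{(x^-)^2}{2\lambda^2}\Big\}.$$

THEOREM 1. *Suppose (A1) through (A5) hold. There exist constants $d_n>0$ such that $(X_n-\theta)/d_n$ has a two-sided limit law if and only if $\bar s_n/s_n$ converges to some $\lambda\in(0,\infty)$. In that case $(X_n-\theta)/s_n$ converges in law to $F_\lambda$, and $d_n/s_n$ has a positive finite limit.*

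*In particular, $(X_n-\theta)/d_n$ is asymptotically standard normal for some $\{d_n\}$ if and only if $\bar s_n\sim s_n$.*

PROOF. Take $\alpha=\theta=0$ and put $Y_n=X_n/s_n$. We prove three statements.

(3.2a) $\{Y_n^+\}$ is bounded in probability.

(3.2b) If $X_n/d_n\to W$ in law and $P(W>0)>0$, then $d_n/s_n$ has a positive finite limit.

(3.2c) If $\bar s_n/s_n\to\lambda\in(0,\infty)$, then $Y_n\to F_\lambda$ in law.

Reflection in the origin gives the analogues of (3.2a) and (3.2b) for the left side. A two-sided limit therefore forces both $d_n/s_n$ and $d_n/\bar s_n$ to have positive finite limits. Together with (3.2c), this yields the theorem.

We first localize. On $\{|X_k|\le r_0\}$ we have $E(X_{k+1}^2\mid\mathcal F_k)\le X_k^2+2\sigma^2a_k^2$. Stopping at the first exit from $[-\epsilon,\epsilon]$, where $\epsilon\le r_0$, gives

$$P\Big(\max_{m\le k\le n}|X_k|>\epsilon\ \Big|\ \mathcal F_m\Big)\le\epsilon^{-2}\Big(X_m^2+2\sigma^2\sum_{k=m}^{n-1}a_k^2\Big).$$

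Hence, by (A1),

$$\max_{m\le k\le n}|X_k|\to0\ \text{ in probability whenever }\ m\to\infty\ \text{ and }\ \sum_{k=m}^{n-1}a_k^2\to0. \tag{3.3}$$

*Proof of (3.2a).* Put $h(0)=0$ and $h(r)=\exp\int_1^r b\,du/(u\mu(u))$. By (2.7), $\tfrac12\le rh'/h\le2$ and $|h''|\le Kh/r^2$ almost everywhere. Consequently

$$(r/s)^{1/2}\le h(r)/h(s)\le(r/s)^2\qquad(r\ge s>0). \tag{3.4}$$

Also by (2.7), $u\mu(u)$ is increasing and $\mu\le g$. So for $0<x\le r_0$,

$$h\big(x-a_kM(x)\big)\le h\big(x-a_kx\mu(x)\big)\le e^{-ba_k}h(x). \tag{3.5}$$

Let $\Lambda_k=\log h(s_k)+bt_k$. By Lemma 2 there is $m_0$ such that $\Lambda_n-\Lambda_m\ge(\tau_n-\tau_m)/4-1$ for $n\ge m\ge m_0$. Define

$$c_n=\exp\Big\{-bt_n+\tau_n/4+\max_{m_0\le k\le n}(\Lambda_k-\tau_k/4)\Big\}.$$

Then

$$h(s_n)\le c_n\le e\,h(s_n),\qquad c_{n+1}\ge c_ne^{-ba_n+\gamma_n/4}. \tag{3.6}$$

Let $f$ be the convex function with $f(0)=0$ and $f'(u)=\min\{(u-1)^+,1\}$, and put $V_n(x)=f(h(x^+)/c_n)$. This function vanishes for $x\le s_n$. For almost every $x>s_n$,

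$$V_n''=f''(h/c_n)\,(h'/c_n)^2+f'(h/c_n)\,h''/c_n .$$

The first term is at most $16/s_n^2$, since $f''(u)=0$ for $u>2$. The second is at most $K/s_n^2$ in absolute value, by (3.4) and (3.6). Thus $V_n'$ has Lipschitz constant $K/s_n^2$.

By (3.5), (3.6) and the convexity of $f$, we have $V_{k+1}(x-a_kM(x))\le e^{-\gamma_k/4}V_k(x)$ for $0<x\le r_0$. For $-r_0\le x\le0$ both sides vanish. Taylor's formula now gives, for $k\ge m_0$,

$$E\big(V_{k+1}(X_{k+1})\mid\mathcal F_k\big)\le e^{-\gamma_k/4}V_k(X_k)+K\gamma_k\qquad\text{on }\{|X_k|\le r_0\}. \tag{3.7}$$

Let $m=m(n)$ be the largest index below $n$ with $\tau_n-\tau_m\ge8\log(1/s_m)$. Since $\tau_n\to\infty$, it exists for large $n$ and tends to infinity. For $m<k<n$ we have $s_k<e^{-(\tau_n-\tau_k)/8}$. Using $a_k^2\le K\gamma_ks_k^2$, we get

$$\sum_{k=m}^{n-1}a_k^2\le a_m^2+K\Big(\sup_{k\ge m}s_k\Big)\sum_{k=m+1}^{n-1}\gamma_ke^{-(\tau_n-\tau_k)/8}\to0,$$

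because the last sum is at most 8. By (3.3), the event $B_n=\{|X_k|\le r_0,\ m\le k\le n\}$ has probability tending to 1. On $[-r_0,r_0]$ we have $V_m\le h(1)/h(s_m)\le s_m^{-2}$. Iterating (3.7),

$$E\big(V_n(X_n);B_n\big)\le e^{-(\tau_n-\tau_m)/4}s_m^{-2}+K\le1+K .$$

So $h(X_n^+)/h(s_n)$ is bounded in probability, and (3.4) gives (3.2a).

*Estimates on windows.* By a *window* we mean a sequence of pairs $m\le n$ with $m\to\infty$ and $\tau_n-\tau_m$ bounded. Over a window, negligible sequences have sums tending to zero, and in particular $\sum a_k^2\to0$. By (3.3) there are numbers $\eta\to0$ such that $P(\max_{m\le k\le n}|X_k|>\eta)\to0$. Write

$$Y_{k+1}=Y_k^*+\xi_k,\qquad Y_k^*=\frac{X_k-a_kM(X_k)}{s_{k+1}},\qquad \xi_k=-\frac{a_kZ_k}{s_{k+1}} .$$

On $\{|X_k|\le\eta\}$, uniformly for $m\le k<n$, (2.2) and (A3) give

$$Y_k^*=(1+o(1))Y_k, \tag{3.8}$$

$$|Y_k^*-e^{-\gamma_k/2}Y_k|\le2a_kw_C(s_k)\qquad\text{if }0\le Y_k\le C, \tag{3.9}$$

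$$E(\xi_k\mid\mathcal F_k)=0,\qquad E(\xi_k^2\mid\mathcal F_k)=(1+o(1))\gamma_k,\qquad E(\xi_k^21\{|\xi_k|>\delta\}\mid\mathcal F_k)=o(\gamma_k), \tag{3.10}$$

the last for each fixed $\delta>0$. When summing conditional estimates over a window, we stop at the first $k$ with $|X_k|>\eta$. This changes the expectation of any uniformly bounded functional by $o(1)$.

*Proof of (3.2b).* Put $\kappa_n=d_n/s_n$. By (3.2a) and $P(W>0)>0$, the sequence $\{\kappa_n\}$ is bounded.

We next bound it away from zero. Let $\phi$ be nondecreasing, equal to $(y^+)^2$ for $y\le\frac12$, smooth on $(0,\infty)$, and constant on $[1,\infty)$. By (3.8) and (3.9), the difference $\phi(Y_k^*)-\phi(Y_k)$ vanishes unless $0\le Y_k\le2$. In that range it is at least $-K(\gamma_kY_k+a_kw_2(s_k))$.

Now consider the conditional mean of $\phi(Y_k^*+\xi_k)-\phi(Y_k^*)$. It is always at least $-K\gamma_k$, and it is nonnegative if $Y_k<0$. If $0\le Y_k\le\frac18$, then

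$$\phi(Y_k^*+\xi_k)-\phi(Y_k^*)-\phi'(Y_k^*)\xi_k\ge(\xi_k^+)^2-K\xi_k^21\{|\xi_k|>\tfrac14\}.$$

By (A3), for a suitable $R$ and all $x$ near $0$,

$$EZ(x)^-=\tfrac12E|Z(x)|\ge\frac{1}{2R}E\big(Z^2(x)1\{|Z(x)|\le R\}\big)\ge\frac{\sigma^2}{4R}.$$

Hence $E((\xi_k^+)^2\mid\mathcal F_k)\ge3c\gamma_k$ for some $c>0$. Choose $\delta\le\frac18$ so small that the loss $K\gamma_kY_k$ above is at most $c\gamma_k$ when $Y_k\le\delta$. Combining these estimates, we have on every window

$$E\phi(Y_n)-E\phi(Y_m)\ge\sum_{k=m}^{n-1}\gamma_k\big[cP(0\le Y_k\le\delta)-KP(Y_k>\delta)\big]-o(1). \tag{3.11}$$

Since $X_k/d_k\to W$ and $P(W>0)>0$, there are $\kappa_0,c'>0$ such that the bracket exceeds $c'$ for all large $k$ with $\kappa_k\le\kappa_0$. Given $n$, let $m$ be the largest index below $n$ for which either $\kappa_m>\kappa_0$ or $\tau_n-\tau_m\ge1$. These pairs form a window. In the first case (3.11) gives $E\phi(Y_n)\ge E\phi(\kappa_0W)-o(1)$. In the second it gives $E\phi(Y_n)\ge c'-o(1)$. Thus no subsequence of $\{Y_n\}$ tends to zero in probability. It follows that all $\kappa_n$ lie in a compact interval $[\kappa_*,\kappa^*]\subset(0,\infty)$.

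To prove convergence, let $\mathcal T$ be the class of smooth functions $\phi$ whose derivative has compact support in $(0,\infty)$. Put $\mathcal A\phi(y)=\frac12\phi''(y)-\frac12y\phi'(y)$. Fix $\phi\in\mathcal T$. By (3.8) and (3.9), for a $C$ depending on $\phi$,

$$\phi(Y_k^*)-\phi(Y_k)=-\tfrac12\gamma_kY_k\phi'(Y_k)+O\big(\gamma_k^2+a_kw_C(s_k)\big).$$

By (3.8), (3.10) and Taylor's formula,

$$E\big(\phi(Y_{k+1})\mid\mathcal F_k\big)-\phi(Y_k^*)=\tfrac12\gamma_k\phi''(Y_k)+o(\gamma_k).$$

Add these relations, sum over $k$, and use $Y_k=\kappa_kX_k/d_k$. On every window we obtain

$$E\phi(\kappa_nW)-E\phi(\kappa_mW)=\sum_{k=m}^{n-1}\gamma_k\,E\mathcal A\phi(\kappa_kW)+o(1). \tag{3.12}$$

Let $x_0>0$ belong to the support of $W$. Choose a nondecreasing $\phi_0\in\mathcal T$ with $\phi_0'>0$ on $[\kappa_*x_0/2,\,2\kappa^*x_0]$. Then $G(\kappa)=E\phi_0(\kappa W)$ has a continuous positive derivative on $[\kappa_*,\kappa^*]$.

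Given any sequence $n_j\to\infty$, put $\kappa^{(j)}(t)=\kappa_k$ for $\tau_k\le\tau_{n_j}+t<\tau_{k+1}$. Taking $\phi=\phi_0$ in (3.12) shows that $|\kappa^{(j)}(t)-\kappa^{(j)}(t')|\le K|t-t'|+o(1)$, uniformly on compact sets. A subsequence therefore converges locally uniformly to a continuous function $\kappa:\mathbb R\to[\kappa_*,\kappa^*]$. By (3.12) it satisfies

$$\frac{d}{dt}E\phi(\kappa(t)W)=E\mathcal A\phi(\kappa(t)W)\qquad(\phi\in\mathcal T). \tag{3.13}$$

The choice $\phi=\phi_0$ shows that $\kappa$ is continuously differentiable.

Let $\psi(y)=\phi_0(\kappa_*y)$, so that $E(W\psi'(W))>0$. Use (3.13) at a given time $t_0$ with $\phi(y)=\psi(y/\kappa(t_0))$. At $t_0$ this gives

$$\frac{\kappa'}{\kappa}\,E(W\psi'(W))=\frac{E\psi''(W)}{2\kappa^2}-\frac12E(W\psi'(W)).$$

Since $t_0$ is arbitrary, $(\kappa^2)'=p-\kappa^2$ on the whole line, where $p=E\psi''(W)/E(W\psi'(W))$. The only bounded solution is $\kappa^2\equiv p$. As $p$ does not depend on $\{n_j\}$, we conclude that $\kappa_n^2\to p\ge\kappa_*^2$. This proves (3.2b).

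*Proof of (3.2c).* Now $\bar\gamma_k/\gamma_k\to\lambda^{-2}$, so negligibility means the same thing on the two sides. Put

$$\rho_k=\lambda s_k/\bar s_k\to1,\qquad G_k(y)=y^+-\rho_ky^-,\qquad U_k=G_k(Y_k)=\frac{X_k^+}{s_k}-\lambda\frac{X_k^-}{\bar s_k}.$$

By (3.2a) and its reflection, $\{U_k\}$ is bounded in probability, and so $U_k-Y_k\to0$ in probability. Let $\beta(u)=-u^+/2+u^-/(2\lambda^2)$.

Fix $H>0$, and let $m=m(n)$ be the least index with $\tau_n-\tau_m\le H$. Fix $C$. Let $N$ be the first $k\in[m,n]$ with $|U_k|>C$ or $|X_k|>\eta$, and put $N=n$ if there is none. For $k<N$, (3.9) and its reflection give

$$\big|G_{k+1}(Y_k^*)-U_k-\gamma_k\beta(U_k)\big|\le\epsilon_k,$$

with $\{\epsilon_k\}$ nonrandom and negligible.

The numbers $Y_k^*$ and $Y_k$ have the same sign. Hence

$$L_k=Y_{k+1}^+-(Y_k^*)^+-1\{Y_k\ge0\}\xi_k=Y_{k+1}^--(Y_k^*)^-+1\{Y_k<0\}\xi_k$$

is nonnegative, by convexity. Since $G_k(y)=y+(1-\rho_k)y^-$,

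$$U_{k+1}=G_{k+1}(Y_k^*)+\xi_k+(1-\rho_{k+1})\big(L_k-1\{Y_k<0\}\xi_k\big).$$

Summing the first expression for $L_k$ gives

$$\sum_{k=m}^{N-1}L_k=Y_N^+-Y_m^++\sum_{k=m}^{N-1}\big(Y_k^+-(Y_k^*)^+\big)-\sum_{k=m}^{N-1}1\{Y_k\ge0\}\xi_k .$$

The right side is bounded in probability, by (3.9), (3.10) and the bound $Y_N^+\le4C+|\xi_{N-1}|$, valid when $N>m$. Because $\rho_k\to1$, the terms $(1-\rho_{k+1})L_k$ contribute $o_P(1)$ in total. By Doob's inequality, the martingale with increments $(1-\rho_{k+1})1\{Y_k<0\}\xi_k$ is also uniformly $o_P(1)$. Thus, uniformly for $m\le j\le N$,

$$U_j=U_m+\sum_{k=m}^{j-1}\gamma_k\beta(U_k)+S_j+o_P(1),\qquad S_j=\sum_{k=m}^{j-1}\xi_k1\{|X_k|\le\eta\}. \tag{3.14}$$

Gronwall's inequality gives

$$\max_{j\le N}|U_j|\le K\Big(|U_m|+\max_{j\le n}|S_j|\Big)+o_P(1),$$

with $K$ independent of $C$. Therefore $\limsup_nP(N<n)\to0$ as $C\to\infty$, and (3.14) holds uniformly for $m\le j\le n$.

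Regard $U_j$ and $S_j$ as step functions on $[0,H]$, with index $j$ placed at time $\tau_j-\tau_m$. By (3.10) and Lemma 3, $S$ converges weakly to Brownian motion $B$.

For a bounded path $y$, let $\Phi(u_0,y)$ be the value at time $H$ of the solution of

$$u(t)=u_0+\int_0^t\beta(u(v))\,dv+y(t).$$

Since $\beta$ is Lipschitz, $\Phi$ is Lipschitz in $y$ for the supremum norm. With $c=\frac12\min(1,\lambda^{-2})$ we have $(u-v)(\beta(u)-\beta(v))\le-c(u-v)^2$. Hence

$$|\Phi(u_0,y)-\Phi(0,y)|\le e^{-cH}|u_0|. \tag{3.15}$$

It follows from (3.14) that

$$|U_n-\Phi(0,S)|\le e^{-cH}|U_m|+o_P(1),$$

and $\Phi(0,S)\to\Phi(0,B)$ in law.

The diffusion $du=\beta(u)\,dt+dB$ has an invariant density proportional to $\exp(2\int_0^u\beta)$, which is the density of $F_\lambda$. Applying (3.15) with a stationary initial value shows that $\Phi(0,B)\to F_\lambda$ in law as $H\to\infty$. Since $\{U_k\}$ is bounded in probability, letting first $n$ and then $H$ tend to infinity proves (3.2c). ∎

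**4. Normality for All Gains.** For $0<r<r_0$ put

$$T(r)=\int_r^{r_0}\frac{du}{u\,g(u)},\qquad J(r)=T(r)-\bar T(r)=\int_{r<|x-\theta|<r_0}\frac{dx}{M(x)-\alpha}.$$

Here $T(r)$ is the time needed to travel from $\theta+r_0$ to $\theta+r$ with velocity $\alpha-M(x)$. The limit $J(0+)$, when finite, is a Cauchy principal value. Under (2.5), Lemma 2 says that

$$T(s_{k+1})-T(s_k)=a_k-\frac{\gamma_k}{2b}+\epsilon_k \tag{4.1}$$

with $\{\epsilon_k\}$ negligible. The same holds on the left.

THEOREM 2. *Suppose (A2), (A3) and (A5′) hold.*

(a) *If $J(r)$ has a finite limit as $r\to0$, then $(X_n-\theta)/s_n$ is asymptotically standard normal for every procedure satisfying (A1) and (A4).*

(b) *Otherwise there are nonincreasing gains, with $\sum a_n=\infty$ and $\sum a_n^2<\infty$, which satisfy (A4) and have the following property. For no procedure with these gains satisfying (A1) does $(X_n-\theta)/d_n$ have a two-sided limit law, whatever the constants $d_n$.*

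PROOF. (a) Since $T(r)\sim b^{-1}\log(1/r)$, the hypothesis forces $b=\bar b$. Put $D_k=\bar T(\bar s_k)-T(s_k)+J(0+)$. Then

$$D_k=\int_{\bar s_k}^{s_k}\frac{du}{u\,\bar g(u)}+o(1),\qquad D_{k+1}-D_k=\frac{\gamma_k-\bar\gamma_k}{2b}+\bar\epsilon_k-\epsilon_k, \tag{4.2}$$

where each error sequence is negligible for its own side.

Fix $\delta>0$. For large $k$, the inequality $D_k>\delta$ implies that $s_k/\bar s_k$ exceeds a constant greater than 1. It therefore implies $\gamma_k\le(1-c)\bar\gamma_k$, for some $c>0$ depending on $\delta$. If $D_k>\delta$ for all $m\le k<n$, then $\tau_n-\tau_m\le\bar\tau_n-\bar\tau_m$, and

$$D_n-D_m\le-\frac{c}{2b}(\bar\tau_n-\bar\tau_m)+o(1)\,(1+\bar\tau_n-\bar\tau_m),$$

uniformly in $n$ as $m\to\infty$. Since $\bar\tau_n\to\infty$, we must have $D_k\le\delta$ infinitely often. Since $D_{k+1}-D_k\to0$, the same inequality then gives $\limsup D_k\le\delta$.

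Interchanging the two sides gives $\liminf D_k\ge-\delta$. Hence $D_k\to0$, and $\bar s_k\sim s_k$ by (4.2). Theorem 1 applies.

(b) By Cauchy's criterion there are $\delta>0$ and arbitrarily small pairs $r'<r$ with $|J(r)-J(r')|\ge\delta$. Put

$$b_*=\min(b,\bar b),\qquad c=\frac{\sigma^2}{3\max(b,\bar b)},\qquad K_0=1+\frac{2\sigma^2}{b_*},$$

and take $s_1=\bar s_1=1$. The gains will be constant in stages. Stage $j$ consists of $\lceil(H_j+1)/\hat a_j\rceil$ steps with gain $\hat a_j$, where $H_j=(2/b_*)\log(1/\hat a_j)$.

Take $\hat a_1\le\frac12$ small enough that the bound in (2.1) holds on both sides, $c\hat a_1\le1$, and $K_0\hat a_1\le1$. Given $\hat a_{j-1}$, choose

$$r_j'<r_j<\min\{r_0,\ (c\hat a_{j-1})^{1/2}\}\qquad\text{with}\qquad|J(r_j)-J(r_j')|\ge\delta .$$

Then choose $\hat a_j<\hat a_{j-1}/2$ so small that

$$K_0\hat a_j<r_j'^2,\qquad \hat a_j(H_j+2)\le2^{-j}r_j'^2. \tag{4.3}$$

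The gains are nonincreasing, $\sum a_n=\infty$, and $\sum a_n^2<\infty$.

By (2.3), both scales remain at most 1. Also by (2.3), once the gains of stage $j$ have summed to $H_j$, both squared scales are at most $K_0\hat a_j$ for the rest of that stage. Each stage thus contributes at least $1/(2K_0)$ to each series in (A4). Together with (2.4), this verifies (A4).

Let $m=m_j$ and $n=n_j$ be the first indices at which $s_k\le r_j$ and $s_k\le r_j'$, respectively. By (2.4) and (4.3), both lie in stage $j$. Since $s_k>r_j'$ for $k<n$, (4.3) gives $\tau_n-\tau_m\to0$. Since $s_{k+1}/s_k\to1$, we have $s_m\sim r_j$ and $s_n\sim r_j'$. Hence

$$\liminf_j|J(s_n)-J(s_m)|\ge\delta. \tag{4.4}$$

Suppose that $\bar s_k/s_k\to\lambda\in(0,\infty)$. Then $\bar\tau_n-\bar\tau_m\to0$ as well, and $\bar T(\bar s_k)-\bar T(s_k)\to-\bar b^{-1}\log\lambda$. Applying (4.1) on both sides,

$$T(s_n)-T(s_m)=t_n-t_m+o(1)=\bar T(\bar s_n)-\bar T(\bar s_m)+o(1)=\bar T(s_n)-\bar T(s_m)+o(1).$$

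This contradicts (4.4). Theorem 1 now gives (b). ∎

In particular, under the hypotheses of Theorem 2, a regression function for which $M-\alpha$ is odd about $\theta$ gives a normal limit whenever (A1) and (A4) hold. This is so however slowly $g$ approaches $b$.

**5. The Gains $A/n$.** Let $a_n=A/n$ and $y_n=ns_n^2$. From (2.2),

$$y_{n+1}=\Big(1-\frac{2Ab-1+o(1)}{n}\Big)y_n+\frac{\sigma^2A^2+o(1)}{n}. \tag{5.1}$$

Suppose first that $2A\min(b,\bar b)>1$. Then $y_n\to\sigma^2A^2/(2Ab-1)$ and $\gamma_n\sim(2Ab-1)/n$, and similarly on the left. So (A4) holds, and by Lemma 1 so does (A5), with no further condition on $M$. Theorem 1 gives the limit $F_\lambda$ with $\lambda^2=(2Ab-1)/(2A\bar b-1)$. For $b=\bar b$ this is Sacks's theorem. For $b\ne\bar b$ it is a non-normal limit in the spirit of [6]. We claim no novelty for the limit law in this range.

We turn to the boundary case. For $0<r<r_0$ define

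$$\ell(r)=r^{-1}e^{-bT(r)},\qquad I(r)=\int_r^{r_0}\ell(u)^2\,\frac{du}{u},\qquad R(r)=\frac{I(r)}{\ell(r)^2},$$

and define $\bar\ell,\bar I,\bar R$ in the same way from $\bar g$.

THEOREM 3. *Suppose (A1), (A2), (A3) and (A5′) hold, with $a_n=A/n$ and $b=\bar b=1/(2A)$. Suppose also that $I(r)\to\infty$ and $\bar I(r)\to\infty$ as $r\to0$. Then*

$$ns_n^2\sim2\sigma^2A^2R(s_n). \tag{5.2}$$

*The sequence $(X_n-\theta)/d_n$ has a two-sided limit law for some $\{d_n\}$ if and only if $\bar R(r)/R(r)\to\lambda^2$ as $r\to0$, for some $\lambda\in(0,\infty)$. In that case $(X_n-\theta)/s_n\to F_\lambda$ in law. Thus asymptotic normality holds if and only if $\bar R\sim R$.*

PROOF. By (2.4), $a_n/s_n\to0$, so Lemmas 1 and 2 apply. Compare (5.1) with the recursion in which $2Ab-1$ is replaced by an arbitrary $\delta>0$. This gives $\liminf y_n\ge\sigma^2A^2/\delta$, so $y_n\to\infty$. Hence $\gamma_n=o(1/n)$ and

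$$\log(s_n/s_{n+1})\sim1/(2n). \tag{5.3}$$

Put $Q_n=ns_n^2\ell(s_n)^2=ne^{-2bT(s_n)}$. Since $2ba_k=1/k$, (4.1) gives

$$\log(Q_{k+1}/Q_k)=\gamma_k+\epsilon_k' \tag{5.4}$$

with $\{\epsilon_k'\}$ negligible. Also $r\ell'/\ell=b/g-1\to0$. Using (5.3), we get

$$\gamma_kQ_k\sim\sigma^2A^2\ell(s_k)^2/k\sim2\sigma^2A^2\big(I(s_{k+1})-I(s_k)\big).$$

Therefore

$$\sum_{k<n}\gamma_kQ_k\sim2\sigma^2A^2I(s_n)\to\infty. \tag{5.5}$$

If $\sum\gamma_k$ were finite, then $\sum|\epsilon_k'|$ would be finite and $\{Q_k\}$ bounded, contrary to (5.5). So (A4) holds on the right, and likewise on the left. By (5.4), $Q_n\to\infty$.

Given $\delta\in(0,1)$, (5.4) shows that for all $n>k\ge m_0(\delta)$,

$$\big|\log(Q_n/Q_k)-(\tau_n-\tau_k)\big|\le\delta(1+\tau_n-\tau_k).$$

Since $\gamma_k\to0$, comparison with Riemann sums shows that every limit point of $\sum_{k<n}\gamma_kQ_k/Q_n$ lies between $e^{-\delta}/(1+\delta)$ and $e^{\delta}/(1-\delta)$. The ratio therefore tends to 1. With (5.5) this proves (5.2), and the same argument applies on the left.

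Let $\Psi(r)=r^2/R(r)$. Since $r\ell'/\ell\to0$, we have $R(r)\to\infty$. Hence

$$r\Psi'/\Psi=2b/g+1/R\to2\qquad(r\to0). \tag{5.6}$$

By (5.2) and its reflection, $\Psi(s_n)\sim\bar\Psi(\bar s_n)$. Consequently

$$\frac{\Psi(\bar s_n)}{\Psi(s_n)}\sim\frac{\bar R(\bar s_n)}{R(\bar s_n)}.$$

By (5.6), $\bar s_n/s_n\to\lambda$ if and only if the right side tends to $\lambda^2$. Now $\bar s_n\to0$ and $\bar s_{n+1}/\bar s_n\to1$, while $rR'/R$ and $r\bar R'/\bar R$ are bounded near $0$. So this convergence is equivalent to $\bar R(r)/R(r)\to\lambda^2$ as $r\to0$. Theorem 1 completes the proof. ∎

EXAMPLE 1. Let $2Ab=1$, $0<p\le1$ and $c,\bar c>0$. With $L=\log(1/r)$, suppose that for small $r$

$$g(r)=b+cL^{-p},\qquad \bar g(r)=b+\bar cL^{-p}.$$

Extend $M$ so that the global conditions of [11] hold, and take independent, identically distributed errors with mean 0 and variance $\sigma^2$. The function $M$ is continuously differentiable near $\theta$, and (A5′) holds by monotonicity.

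We have $d\log\ell^2/dL=2(1-b/g)\sim(2c/b)L^{-p}$ and $dI/dL=\ell^2$. Thus $I\to\infty$. L'Hôpital's rule, applied to $I/(\ell^2L^p)$, gives

$$R\sim L^p/k(c),\qquad k(c)=\begin{cases}2c/b,&p<1,\\ 1+2c/b,&p=1.\end{cases}$$

By (5.3), $\log(1/s_n)\sim\frac12\log n$. Theorem 3 now yields

$$\Big(\frac{k(c)\,n}{2^{1-p}\sigma^2A^2(\log n)^p}\Big)^{1/2}(X_n-\theta)\to F_\lambda\ \text{ in law},\qquad\lambda^2=\frac{k(c)}{k(\bar c)}.$$

Every $\lambda\in(0,\infty)$ occurs, and the limit is normal only if $c=\bar c$. The tangent to $M$ would predict a normal limit with norming $(n/\log n)^{1/2}$. For $p<1$ and $c\ne\bar c$, both the norming and the law in that prediction are wrong.

EXAMPLE 2. Take $g$ as in Example 1 with $p<1$, and let $\bar g=g+1/L$. The same calculation gives $\bar R\sim R$, so the procedure with $a_n=1/(2bn)$ is asymptotically normal. However, $J(r)\sim b^{-2}\log L\to\infty$. By Theorem 2, the same regression function and errors admit nonincreasing, square summable gains satisfying (A4) for which no norming gives a two-sided limit law.

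**6. Concluding Remarks.** Under the assumptions of Theorem 1, the existence and form of a two-sided limit depend on the errors only through $\sigma$. When such a limit exists, $P(X_n<\theta)\to\lambda/(1+\lambda)$. The procedure is therefore asymptotically normal exactly when it has a two-sided limit law and is asymptotically median unbiased.

The results concern the scalar Robbins-Monro procedure centered at $\theta$. We have not treated the Kiefer-Wolfowitz procedure or the multi-dimensional theorems of [11]. For a limit law carried by a half-line and not concentrated at $0$, statement (3.2b) or its reflection identifies the only possible norming, but we have not characterized when such a limit exists. Finally, (A5) is used in both directions of Theorem 1, and we make no assertion about regression functions and gains which violate it.

## REFERENCES

[1] J. R. Blum, "Approximation methods which converge with probability one," *Ann. Math. Stat.*, Vol. 25 (1954), pp. 382–386.

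[2] K. L. Chung, "On a stochastic approximation method," *Ann. Math. Stat.*, Vol. 25 (1954), pp. 463–483.

[3] V. Fabian, "On asymptotic normality in stochastic approximation," *Ann. Math. Stat.*, Vol. 39 (1968), pp. 1327–1332.

[4] I. S. Helland, "Central limit theorems for martingales with discrete or continuous time," *Scand. J. Statist.*, Vol. 9 (1982), pp. 79–94.

[5] J. L. Hodges, Jr. and E. L. Lehmann, "Two approximations to the Robbins-Monro process," *Proc. Third Berkeley Symposium*, Vol. 1 (1956).

[6] G. D. Kersting, "A weak convergence theorem with application to the Robbins-Monro process," *Ann. Probab.*, Vol. 6 (1978), pp. 1015–1025.

[7] T. Li, T. Xiao and G. Yang, "Revisiting the central limit theorems for the SGD-type methods," arXiv:2207.11755.

[8] P. Major and P. Révész, "A limit theorem for the Robbins-Monro approximation," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, Vol. 27 (1973), pp. 79–86.

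[9] H. Renlund, "Limit theorems for stochastic approximation algorithms," arXiv:1102.4741.

[10] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Stat.*, Vol. 22 (1951), pp. 400–407.

[11] J. Sacks, "Asymptotic distribution of stochastic approximation procedures," *Ann. Math. Stat.*, Vol. 29 (1958), pp. 373–405.

[12] K. F. Wallis, "The two-piece normal, binormal, or double Gaussian distribution: its origin and rediscoveries," *Statist. Sci.*, Vol. 29 (2014), pp. 106–112.

[13] L.-X. Zhang, "Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs," *Ann. Appl. Probab.*, Vol. 26 (2016), pp. 3630–3658.

[14] Y. Zhang and Q. Xie, "Steady-state convergence of stochastic approximation," arXiv:2609.14922.
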